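# When squaring helps: independent sets in strong products of dense random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Itty, Rosin, Carstensen and Reichman improved the lower bounds on the Shannon capacity of several odd cycles by rearranging the square of a known independent set. We ask whether such a gain is available in a typical graph, and whether any other method can produce one. For $G=G(n,p)$ with $p$ fixed, we determine the independence number of the strong square exactly. With high probability it is $\alpha(G)^2+1$ if the simplest case of their construction applies to $G$, and $\alpha(G)^2$ otherwise. For $p>(\sqrt5-1)/2$ the probability of a gain tends to $0$. For $p<(\sqrt5-1)/2$ it tends to $0$ along a set of $n$ of density one, and to $1$ along an infinite sequence of $n$. We also prove that $\alpha(G^d)=(1+o(1))\alpha(G)^d$ with high probability for all fixed $p$ and $d$.

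## 1 Introduction

The strong $d$-product $G^d$ of a graph $G$ has the $d$-tuples of vertices of $G$ as its vertices. Two distinct tuples are adjacent when their entries are equal or adjacent in every coordinate. Products of independent sets are independent, so the independence number satisfies $\alpha(G^d)\ge\alpha(G)^d$. The Shannon capacity [15] is
$$\Theta(G)=\sup_d\alpha(G^d)^{1/d}.$$

Starting from the $367$ independent points that Polak and Schrijver [14] found in $C_7^5$, Itty, Rosin, Carstensen and Reichman [10] built $367^2+8^2$ independent points in $C_7^{10}$. The gain comes from eight points that can each be exchanged for a neighbor. Gao [9] turned this into a general product rule, which Buys, Polak and Zuiddam [5] and Tandon [16] developed further. These papers start from carefully chosen graphs and independent sets. We ask what happens for a graph chosen at random. Can its square beat the product bound, and is this construction the only way to do so?

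An edge is *critical* if deleting it increases the independence number. Write $N[v]$ for the closed neighborhood of $v$. A *gadget* is a critical edge $rq$ together with a maximum independent set disjoint from $N[r]\cap N[q]$. This is the structure of [10, 9] with a single exchangeable pair. Throughout, $p\in(0,1)$ is fixed, $G=G(n,p)$, and "whp" means with probability tending to $1$ as $n\to\infty$.

**Theorem 1.** *Whp, $\alpha(G^2)=\alpha(G)^2+1$ if $G$ has a gadget, and $\alpha(G^2)=\alpha(G)^2$ if it has none.*

**Theorem 2.** *Let $\varphi=(\sqrt5-1)/2$.*

1. *If $p>\varphi$, then whp $\alpha(G^2)=\alpha(G)^2$.*
2. *If $p<\varphi$, then whp $\alpha(G^2)>\alpha(G)^2$ holds exactly when $G$ has a critical edge. The probability of this event tends to $0$ along a set of $n$ of density one, and to $1$ along an infinite sequence of $n$.*

**Theorem 3.** *For every fixed $d$, whp $\alpha(G^d)=(1+o(1))\alpha(G)^d$.*

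Taking $p=1/2$, we see that for almost every graph either the plain product or the construction of [10] is optimal in the square. Also, along an infinite sequence of $n$, almost every $n$-vertex graph has $\Theta(G)>\alpha(G)$. Table 1 compares the upper bounds with the best ones previously known to us.

*Table 1: Upper bounds that hold whp for fixed $p$ and $d$.*

| Quantity | Previous upper bound | New upper bound |
|---|---|---|
| $\alpha(G^2)$ | $O(\alpha(G)^2)$ | $\alpha(G)^2+1$ |
| $\alpha(G^d)$ | $O_d(\alpha(G)^d)$ | $(1+o(1))\alpha(G)^d$ |

**Statement on AI use.** This paper was produced by a language model. The proofs use no computation and have not been formally verified.

## 2 Independent sets in strong products of random graphs

The independence number of $G$ is concentrated on two values asymptotic to $2\log_{1/(1-p)}n$ [4, 13]. The Lovász upper bound on $\Theta(G)$ has order $\sqrt n$ [11], and Alon [1] conjectured that $\Theta(G(n,1/2))=O(\log n)$. For fixed $d$, the sunflower argument of Erdős and Rado [6] gives $\alpha(G^d)^{1/d}=O_d(\log n)$, with a constant that grows with $d$ (see Lemma 6).

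Theorem 3 gives the sharp constant for each fixed $d$. It does not settle Alon's conjecture, because finitely many products do not in general control the capacity [2]. A similar-looking model behaves very differently: Alon and Orlitsky [3] found random self-complementary graphs with $\alpha(G)=O(\log n)$ and $\alpha(G^2)\ge n$.

### 2.1 Our approach

Shannon's upper bound rests on the fact that a product of cliques contains at most one point of an independent set. Cliques in $G$ are too small for this to help. We instead collect the large, nearly empty bipartite subgraphs of $G$ into an auxiliary graph $F$ of average degree about $\alpha(G)$ at most. This step is in the spirit of the container [12] and weak regularity [7] methods. Random independent sets of $F$ then work almost as well as cliques of $G$, which proves Theorem 3.

For the square, near equality forces an independent set to have about $\alpha(G)$ nearly full rows or columns. An exact count then proves Theorem 1.

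### 2.2 Notation and moments

Put $\bar p=1-p$ and
$$\mu_j=\binom nj\bar p^{\binom j2},\qquad E_j(s)=\binom js\binom n{j-s}\bar p^{\binom j2-\binom s2}.$$
Suppose $j\sim2\log_{1/\bar p}n$, that is, $n=\bar p^{-(1+o(1))j/2}$. Then $\mu_{j+1}/\mu_j=n^{-1+o(1)}$. We have $E_j(s)\le\mu_j\big(j^2\bar p^{-s/2}/(n-j)\big)^s$ and $E_j(s)\le\big(jn\bar p^{(j+s-1)/2}\big)^{j-s}$. So for fixed $\varepsilon>0$ and large $n$,
$$E_j(s)\le\mu_jn^{-s/3}\quad(s\le j/2),\qquad E_j(s)\le n^{-\varepsilon(j-s)/2}\quad(s\ge\varepsilon j).\tag{1}$$
Chebyshev's inequality gives
$$\Pr(\alpha(G)<j)\le\sum_{s\ge2}E_j(s)/\mu_j=O(n^{-1/2}+1/\mu_j).\tag{2}$$

Let $k_0$ be the largest $j$ with $\mu_j>\ln n$. Whp $\alpha(G)\in\{k_0,k_0+1\}$. From now on we fix one of these two values, call it $k$, and work on the event $\alpha(G)=k$. In both cases
$$\mu_{k+i}\le n^{-(i-1)/2}\ln n\qquad(i\ge1).\tag{3}$$
We put $\ell=\ln k$, and $\tilde O$ hides a bounded power of $\ell$.

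## 3 Constructions

### 3.1 The square of a graph with a gadget

We recall the construction of [10] for one pair. Let $rq$ be the critical edge and $X$ the independent set of the gadget. There is a set $B$ of $k-1$ vertices such that $rq$ is the only edge in $B\cup\{r,q\}$.

For $x\in X$, let $(h(x),v(x))$ be $(r,q)$ if $x$ is adjacent to $r$, and $(q,r)$ otherwise. Take
$$(B\times B)\cup\{(h(x),x):x\in X\}\cup\{(x,v(x)):x\in X\}.$$
Only the pairs $(h(x),x)$, $(x',v(x'))$ need checking. If both or neither of $x,x'$ are adjacent to $r$, the second coordinate separates them. Otherwise the first coordinate does. Hence
$$\alpha(G^2)\ge(k-1)^2+2k=k^2+1,$$
which is the lower bound in Theorem 1.

### 3.2 Gadgets in a random graph

*Proof of Theorem 2, assuming Theorem 1.* A critical edge is the edge of a $(k+1)$-set that spans exactly one edge. The expected number of such sets is
$$m=\mu_{k+1}\binom{k+1}2\frac p{\bar p}=O(\ln^3n).$$
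If $\mu_{k+1}\le(\ln n)^{-3}$, there is whp no critical edge. Otherwise $\mu_k=n^{1+o(1)}$, which we assume in the next two paragraphs. Note that $(1-p^2)^2-\bar p=p\bar p(1-p-p^2)$. Thus $\mu_k(1-p^2)^k=n^{c+o(1)}$, where $c$ has the sign of $\varphi-p$.

Let $p>\varphi$. Count gadgets by the overlap $s$ between the $(k+1)$-set and the independent set. Their expected number is at most
$$m\sum_{s=0}^{k-1}E_k(s)(1-p^2)^{k-s}.$$
This tends to $0$, by (1) with $\varepsilon$ small.

Let $p<\varphi$, and condition on a given $(k+1)$-set spanning only the edge $rq$. Except with exponentially small probability, at least $(1-p^2-\varepsilon)n$ vertices lie outside this set and outside $N[r]\cap N[q]$. The edges among these vertices are still random. For small $\varepsilon$, the expected number of independent $k$-sets among them is $n^{\Omega(1)}$. By (2), one exists with probability $1-n^{-\Omega(1)}$. Since $m=n^{o(1)}$, whp every critical edge belongs to a gadget.

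The condition $(\ln n)^{-3}<\mu_{k+1}\le\ln n$ forces $n=(1+o(1))(k/e)\bar p^{-k/2}$. These windows grow geometrically with $k$, so their union has density zero.

Finally, for each large $k$ choose $n$ with $\mu_{k+1}\sim1/k$. Then whp $\alpha(G)=k$, and $m\to\infty$. By (1), the variance of the number of $(k+1)$-sets with one edge is at most
$$m\Big(1+O(k^2)\sum_{s=2}^kE_{k+1}(s)\Big)=(1+o(1))m.$$
So whp there is a critical edge. ∎

## 4 Upper bounds

### 4.1 The auxiliary graph

**Lemma 4.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For all $u,m$, specify at most $e^{\delta m}$ patterns, each a set of $m$ pairs from $\{1,\dots,u\}$. Then whp no pattern with $m\ge(1+\varepsilon)ku/2$ can be placed on $u$ distinct vertices of $G$ so that at most $\delta m$ of its pairs are edges.*

*Proof.* The expected number of placements is at most
$$n^ue^{\delta m}\bar p^{\,m}\sum_{a\le\delta m}\binom ma(p/\bar p)^a.$$
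We have $n^u=\bar p^{-(1+o(1))ku/2}$. For small $\delta$ the expectation is therefore at most $e^{-cm}$, with $c=c(\varepsilon,p)>0$. Sum over $u\ge1$ and $m\ge ku/2$. ∎

For a graph $F$ and disjoint vertex sets $L,M$, let $\bar e_F(L,M)$ count the pairs between $L$ and $M$ that are not in $F$.

**Lemma 5.** *Fix $C$. There is $D_0=(1+o(1))k$ such that whp every set $W$ of at most $k^C$ vertices carries a graph $F$ with these properties.*

- (a) *Every $U\subseteq W$ spans at most $D_0|U|/2$ edges of $F$.*
- (b) *For all disjoint $L,M\subseteq W$, we have $\bar e_F(L,M)\le\ell^2e_G(L,M)+\ell^6(|L|+|M|)$.*

*Proof.* First fix weights $w\ge0$ on $W$ with total $1$, and list $W$ by decreasing weight. Let $U_t$ consist of the first $\min(|W|,\lfloor(1+1/\ell)^t\rfloor)$ vertices. We reach $W$ after $O(\ell^2)$ stages.

Start with $F$ empty. At stage $t$, look for disjoint nonempty sets $L\subseteq U_t\setminus U_{t-1}$ and $M\subseteq U_t$ such that

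- at least $\ell^2(|L|+|M|)$ pairs between them are not yet in $F$, and
- at most a $1/\ell$ fraction of those pairs are edges of $G$.

Add those pairs to $F$, and repeat until no such sets remain.

Suppose $F[U_t]$ has $m$ pairs. At most $m/\ell$ of them are edges of $G$. Also, $F[U_t]$ is described by a list of sets of total size at most $m/\ell^2$, which allows only $e^{O(m/\ell)}$ patterns. Lemma 4 gives $m\le(1+o(1))k|U_t|/2$. The same bound follows for every initial segment of the list. Integrating over the level sets of $w$ gives
$$\sum_{uv\in F}\min(w_u,w_v)\le(1+o(1))k/2.\tag{4}$$

The pairs between any disjoint $L$ and $M$ split into $O(\ell^2)$ complete bipartite graphs of the kind examined in the stages. The stopping rule therefore gives
$$\bar e_F(L,M)\le\ell\,e_G(L,M)+\ell^5(|L|+|M|).\tag{5}$$

The left side of (4) is concave in $w$ and linear in the indicator of $F$. By the minimax theorem, one convex combination $\phi$ of graphs satisfying (5) satisfies (4) for all $w$. Taking $w$ uniform on $U$ bounds the total of $\phi$ inside $U$ by $(1+o(1))k|U|/2$. The graph $\{uv:\phi(uv)\ge1-1/\ell\}$ now satisfies (a) and (b). ∎

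Call a random set $Q\subseteq W$ *spread* if it is independent in $F$ and, for distinct $u,v$,
$$\Pr(u\in Q)\le2\ell/k,\qquad\Pr(u,v\in Q)\le(2\ell/k)^2.$$
By (a), we can order $W$ so that every vertex has at most $D_0$ earlier $F$-neighbors. This gives two spread sets.

- Let $D=\lceil D_0+k/\ell\rceil=(1+o(1))k$. Color $F$ properly with $D$ colors in this order, choosing each time a uniformly random available color. The first color class $Q^\circ$ is spread, and $\Pr(u\in Q^\circ)=1/D$ for every $u$.
- Sample vertices independently with probability $1/k$, and keep those with no earlier sampled $F$-neighbor. The resulting set $Q^*$ is spread. It contains any two distinct vertices not joined in $F$ with probability at least $1/(10k^2)$.

### 4.2 Fixed products

**Lemma 6.** *Fix $d$. Whp every independent set $S$ in $G^d$ splits into classes $S_\pi$, indexed by the permutations of the coordinates, such that for each $i$ the projection of $S_\pi$ to the coordinates $\pi(1),\dots,\pi(i)$ has $O(k^i)$ elements. Moreover, $|S|=O(k^d)$, and fixing any $i$ coordinates leaves $O(k^{d-i})$ points of $S$.*

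*Proof.* Take $m$ points of $G^d$, no two of which use a common vertex. They are independent with probability at most $(1-p^d)^{\binom m2}$, and there are at most $n^{dm}$ choices. So whp every independent family of this kind has $O(k)$ points.

A maximal such family in $S$ provides $O(k)$ pairs $(j,v)$ such that every $x\in S$ has $x_j=v$ for one of them. Assign each point to one such pair. The points assigned to a pair form an independent set in $G^{d-1}$, and we recurse. Classify the points by the order in which their coordinates were fixed. The last assertion is the size bound applied to $G^{d-i}$. ∎

**Lemma 7.** *Fix $d$. Whp the following holds for every independent set $S$ in $G^d$. Let $W$ be the set of vertices used by $S$, let $F$ be given by Lemma 5, and let $Q_1,\dots,Q_d$ be independently chosen spread sets. Then the expected number of pairs of distinct points in $S\cap\prod Q_j$ is $\tilde O(k^{-1/4})$. In particular,*
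$$\mathbb E\,\Big|S\cap\prod Q_j\Big|\le1+o(1).$$

*Proof.* Let $\Psi(S)$ be the expected number of ordered pairs in $S\cap\prod Q_j$ that differ in every coordinate. We first show that $\Psi(S)=\tilde O(k^{-1/2})$.

Split $W$ randomly in two, separately for each coordinate. At the cost of a factor $4^dd!$, it suffices to count pairs in $Y\times X$, where $Y\subseteq S_\pi$, $X\subseteq S$, and no point of $Y$ agrees with a point of $X$ in any coordinate. Relabel the coordinates so that $\pi$ is the identity.

Let $A$ be the adjacency matrix of $G$, let $C_j(u,v)=\Pr(u,v\in Q_j)$, and put
$$a_i=k^{-2i}\sum_{y\in Y,\,x\in X}\ \prod_{j\le i}A(y_j,x_j)\prod_{j>i}C_j(y_j,x_j).$$
We must bound $a_0$. Since $S$ is independent, $a_d=0$. So it is enough to prove
$$a_{i-1}=\tilde O(a_i+k^{-1/2}).\tag{6}$$

Let $S'$ be the random set of $x\in S$ with $x_j\in Q_j$ for all $j>i$. Let $z$ run over the $O(k^{i-1})$ prefixes of length $i-1$ of points of $Y$. Define three counts.

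- $f_z(v)$ is the number of points of $Y\cap S'$ with prefix $z$ and $i$th coordinate $v$.
- $g(v)$ is the number of points $x\in X\cap S'$ with $x_i=v$.
- $g_z(v)\le g(v)$ is the number of those $x$ for which $x_j$ is adjacent to $z_j$ for all $j<i$.

Then
$$a_{i-1}=k^{2-2i}\,\mathbb E\sum_zf_z^TC_ig_z,\qquad a_i=k^{-2i}\,\mathbb E\sum_zf_z^TAg_z.$$
The vectors $f_z$ and $g_z$ have disjoint supports. Off the diagonal, $C_i$ is at most $4\ell^2/k^2$ and vanishes on $F$. Summing Lemma 5(b) over the level sets of $f_z$ and $g_z$ gives
$$a_{i-1}=\tilde O\Big(a_i+k^{-2i}\,\mathbb E\Big[|S'|\Big(\|g\|_\infty+\sum_z\|f_z\|_\infty\Big)\Big]\Big).\tag{7}$$

For $I\subseteq\{1,\dots,i\}$, the expected number of ordered pairs in $S'$ that agree on $I$ is $\tilde O(k^{2i-|I|})$. To see this, consider the pairs in $S$ that also agree in exactly $b$ of the last $d-i$ coordinates. There are $O(k^{2d-|I|-b})$ of them by Lemma 6, and each lies in $S'$ with probability $\tilde O(k^{b-2(d-i)})$. Consequently,
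$$\mathbb E|S'|^2=\tilde O(k^{2i}),\qquad\mathbb E\|g\|_2^2=\tilde O(k^{2i-1}),\qquad\mathbb E\sum_z\|f_z\|_2^2=\tilde O(k^i).$$
There are $O(k^{i-1})$ prefixes, so $\mathbb E(\sum_z\|f_z\|_\infty)^2=\tilde O(k^{2i-1})$. By Cauchy–Schwarz, the expectation in (7) is $\tilde O(k^{2i-1/2})$. This proves (6).

Now consider pairs that differ exactly on a nonempty set $J$ of coordinates. Fixing the other coordinates cuts $S$ into slices $R$, each independent in $G^{|J|}$. We have shown that $\Psi(R)=\tilde O(k^{-1/2})$, and trivially $\Psi(R)=\tilde O(|R|^2k^{-2|J|})$. Hence
$$\Psi(R)=\tilde O(k^{-1/4-|J|}|R|).$$
The fixed coordinates lie in their sets $Q_j$ with probability $\tilde O(k^{|J|-d})$. Sum over the slices and over $J$, using $|S|=O(k^d)$. ∎

*Proof of Theorem 3.* Let each $Q_j$ be a copy of $Q^\circ$. Lemma 7 gives $|S|/D^d\le1+o(1)$. ∎

### 4.3 Nearly full rows

For $S\subseteq V(G)^2$, the *row* of $u$ is $S_u=\{v:(u,v)\in S\}$. Columns are defined symmetrically. If $S$ is independent, then the rows indexed by a clique are disjoint and their union is independent. Their total size is therefore at most $k$.

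We need a weighted form of Turán's theorem. Given weights $w\ge0$ on $W$, let $T(U)$ be the sum of $\min(w_u,w_v)$ over the ordered $F$-adjacent pairs in $U$. Lemma 5(a) gives $T(U)\le D\,w(U)$. Sample the vertices of $U$ independently with probability $\ell/k$, and let $Q(U)$ be a heaviest $F$-independent subset of the sample.

**Lemma 8.** *For any set $U\subseteq W$, possibly random,*
$$(\mathbb E\,w(U))^2\le\mathbb E\,w(Q(U))\cdot\Big(\mathbb E\,T(U)+\frac k\ell\,\mathbb E\,w(U)\Big).$$

*Proof.* From the sample $R$, successively remove heaviest $F$-independent sets $I_1=Q(U),I_2,\dots$. If $v\in I_b$ and $a<b$, then the $F$-neighbors of $v$ in $I_a$ weigh at least $w_v$ in total. The sum of $\min(w_u,w_v)$ over these neighbors $u$ is then also at least $w_v$. Hence
$$w(R)^2\le w(I_1)\sum_b(2b-1)w(I_b)\le w(I_1)\big(w(R)+T(R)\big).$$
Take square roots and expectations, and apply Cauchy–Schwarz. ∎

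**Lemma 9.** *Fix $\eta>0$. Whp every independent set $S$ in $G^2$ with $|S|>k^2$ has at least $(1-\eta)k$ rows of size at least $(1-\eta)k$, or has that many such columns.*

*Proof.* We may assume $|S|=k^2+1$. Suppose there is a sequence of counterexamples satisfying the conclusions of Lemmas 5–7. We pass to subsequences freely. Put $w_u=|S_u|\le k$. Lemma 7 with $Q_2=Q^\circ$ shows that
$$\mathbb E\,w(Q)\le(1+o(1))k\quad\text{for every spread }Q.\tag{8}$$

Say that $U\subseteq W$ *splits the rows* if $w(U)/k^2$ has a limit in $(0,1)$ and the sum of $w_uw_v$ over the $F$-edges leaving $U$ is $o(k^4)$. We will find such a set.

Let $U_t=\{u:w_u>tk\}$. These sets decrease with $t$, so we may assume that $|U_t|/k$ converges for every $t>0$. Let $x\in[0,1]$ be the supremum of those $t$ for which the limit is positive, with $x=0$ if there are none.

If $x=0$, then for every fixed $t>0$ the sum of $w_uw_v$ over all $F$-edges is at most $tk\,T(W)+o(k^4)$. This sum is therefore $o(k^4)$, and any set carrying about half the weight splits the rows.

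Suppose $x>0$. Lemma 8 and (8) give $T(W)\ge(1-o(1))k^3$. Therefore
$$\int_0^1\big(D|U_t|-2e_F(U_t)\big)\,dt=o(k^2),$$
and the integrand is nonnegative. So every fixed subinterval of $(0,x)$ contains a level $t$ at which $F[U_t]$ has average degree $(1+o(1))k$. Let these levels approach $x$ slowly. We obtain a level set $H$ such that

- $F[H]$ has average degree $(1+o(1))k$, and $(1-o(1))k\le|H|=O(k)$;
- all but $o(k)$ vertices of $H$ have weight $(x+o(1))k$.

In particular, $T(H)=D\,w(H)-o(k^3)$. Put $L=W\setminus H$, and let
$$\lambda=\lim\frac{w(L)}{k^2},\qquad\tau=\lim\frac1{k^3}\sum_{u\in L}w_u\,|N_F(u)\cap H|.$$
Since $T(W)\le D\,w(W)$, we have $T(L)\le(\lambda-2\tau+o(1))k^3$.

Let $U$ consist of the vertices of $L$ with no $F$-neighbor in $Q^\circ\cap H$. Then $\mathbb E\,w(U)\ge(\lambda-\tau-o(1))k^2$. The set $(Q^\circ\cap H)\cup Q(U)$ is spread, so (8) gives $\mathbb E\,w(Q(U))\le(\lambda+o(1))k$. By Lemma 8,
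$$(\lambda-\tau)^2\le\lambda(\lambda-2\tau).$$
Hence $\tau=0$. If $\lambda>0$, then $H$ splits the rows.

If $\lambda=0$, then $|H|=(1/x+o(1))k$. Since $S$ is a counterexample, $x<1$, so $a=1/x-1$ is positive. Work inside $F[H]$. Choose $v\in H$ uniformly, put $U=H\setminus N_F[v]$, and let
$$b=\lim k^{-2}\,\mathbb E\big[(\deg v-k)^2+e_F(N_F[v],U)\big].$$
We have $\mathbb E|U|=(a+o(1))k$. Also,
$$2e_F(U)=2e_F(H)-\sum_{u\in N_F[v]}\deg u-e_F(N_F[v],U),$$
and this has expectation $(a-b+o(1))k^2$. The set $\{v\}\cup Q(U)$ is spread, so $\mathbb E\,w(Q(U))\le(1-x+o(1))k=(xa+o(1))k$. Lemma 8 gives $a^2\le a(a-b)$, and hence $b=0$. Thus for some $v$ the set $N_F[v]\cap H$ has $(1+o(1))k$ vertices and sends $o(k^2)$ edges to the rest of $H$. It splits the rows.

So some set splits the rows, and by symmetry some set splits the columns. Together they divide $S$ into four quadrants, and two opposite quadrants each contain $\Omega(k^2)$ points. This gives $\Omega(k^4)$ pairs of points whose entries are distinct and not $F$-adjacent in both coordinates. That contradicts Lemma 7 applied to two independent copies of $Q^*$. ∎

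### 4.4 Nearly maximum independent sets

Part (b) of the next lemma is the familiar overlap gap; compare [8].

**Lemma 10.** *For every $\varepsilon\in(0,1)$ there is $g(\varepsilon)\in(0,\varepsilon]$ such that whp the following hold for all independent sets $I,I'$ of size at least $(1-g(\varepsilon))k$.*

- (a) *At most $\varepsilon k$ vertices outside $I$ have at most $g(\varepsilon)k$ neighbors in $I$.*
- (b) *Either $|I\cap I'|\le\varepsilon k$ or $|I\setminus I'|\le\varepsilon k$.*
- (c) *Any two sets $J\subseteq I\setminus I'$ and $J'\subseteq I'\setminus I$ of size at least $\varepsilon k$ are joined by an edge.*

*Proof.* Each failure gives a pattern with $u=O(k)$ vertices and $m$ pairs that is determined by a bounded number of set sizes. Write $g=g(\varepsilon)$.

For (a), take the pairs inside $I$ and the pairs between $I$ and $\lceil\varepsilon k\rceil$ of the outside vertices. Then $m-ku/2\ge(\varepsilon/2-O(g))k^2$, and only $O(gk^2)$ of the pairs are edges.

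For (b), let $|I\cap I'|=sk$ and take the pairs inside $I$ or inside $I'$. Then $m-ku/2\ge(s(1-s)/2-O(g))k^2$, and failure means $\varepsilon<s<1-\varepsilon$.

For (c), add to this last pattern the at least $\varepsilon^2k^2$ pairs between $J$ and $J'$.

For small $g$, Lemma 4 excludes all three patterns. ∎

Given $\gamma_0>0$, call a set $Z$ *overfull* if $k<|Z|\le2k$ and $G[Z]$ has maximum degree at most $\gamma_0k$. Write $i(Z)=|Z|-k$, and let $\nu(Z)\ge1$ be the matching number of $G[Z]$.

**Lemma 11.** *If $\gamma_0$ is a small enough constant, then whp the following hold.*

- (a) *If $Z$ is overfull and $i(Z)\ge2$, then $\nu(Z)\ge50\,i(Z)$.*
- (b) *Two overfull sets with $\nu=1$ that share at most $k/4$ vertices are disjoint.*
- (c) *For any family of at most $k$ overfull sets with pairwise intersections of size at most $k/4$, there is a matching of $G$ with at least $2i(Z)-1$ edges inside each member $Z$.*

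*Proof.* Consider overfull sets $Z_1,\dots,Z_t$, with $t\le k$, such that each $Z_a$ meets the union of its predecessors in $s_a\le3k/4$ vertices. We claim that whp every such sequence satisfies
$$\sum_a\big(i(Z_a)-1+s_a\big)\le\frac1{100}\sum_a\nu(Z_a).\tag{9}$$

Count the sequences one set at a time, using only the pairs that are not inside the previous union. The graph on a set with parameters $i,s,\nu$ is determined by a vertex cover of size $2\nu$ and at most $\gamma_0k$ neighbors for each cover vertex. The sum of $(p/\bar p)^{\#\text{edges}}$ over the possible graphs is at most $n^{\delta\nu}$, where $\delta\to0$ as $\gamma_0\to0$. By (3), this set contributes to the expected count a factor of at most
$$(2k^2)^s\,\mu_{k+i}\Big(\frac{2k}{n-2k}\Big)^s\bar p^{-\binom s2}n^{\delta\nu}\le n^{-(i-1+s)/5+2\delta\nu}.$$
Here we used $\bar p^{-\binom s2}\le n^{(3/4+o(1))s}$.

If (9) fails and $\delta$ is small, the product of these factors is at most $\prod_an^{-c(i(Z_a)-1+s_a+\nu(Z_a))}$ for a constant $c>0$. The sum of this over all $t$ and all parameters is $o(1)$. This proves (9). Parts (a) and (b) are the cases $t=1$ and $t=2$.

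For (c), we show that every nonempty family as in (c) has a member $Z$ that shares at most $\nu(Z)/4$ vertices with the others. Let $Z_1,\dots,Z_t$ be a minimal counterexample. By minimality, the first $t-1$ sets can be ordered so that $s_a\le\nu(Z_a)/4\le k/4$. Put $B=\sum_{a<t}\nu(Z_a)$. Counting shared vertices in these sets and using (9), we get
$$B/4<2\sum_{a<t}s_a+s_t\le B/50+s_t.$$
So $B\le5s_t$. Also $\nu(Z_t)<4s_t$.

Take the longest initial segment of $Z_1,\dots,Z_{t-1}$ whose union meets $Z_t$ in $s'\le3k/4$ vertices. Either $s'=s_t$ or $s'>k/2$, so $s'\ge s_t/4$. Applying (9) to this segment followed by $Z_t$ gives $s_t/4\le9s_t/100$, a contradiction.

The member $Z$ so obtained has a matching of at least $\lceil3\nu(Z)/4\rceil\ge2i(Z)-1$ edges that avoids all the other members. Remove $Z$ and continue by induction. ∎

### 4.5 The exact value for the square

*Proof of Theorem 1.* By Section 3.1, it remains to show that an independent set $S$ in $G^2$ with $|S|>k^2$ has size $k^2+1$ and yields a gadget. Set
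$$\varepsilon_0=\min(\gamma_0/2,1/20),\qquad\beta=g(\varepsilon_0),\qquad\gamma=g(\beta),\qquad\eta=g(\beta\gamma/8).$$

Call an independent set $I$ *long* if $|I|\ge(1-\gamma)k$. Let $Y(I)$ be the set of vertices with no neighbor in $I$, and let $Z(I)$ be the set of vertices with at most $\beta k$ neighbors in $I$. Thus $I\subseteq Y(I)\subseteq Z(I)$. For long $I$, Lemma 10(a) gives $|Z(I)\setminus I|\le\varepsilon_0k$. So $Z(I)$ is overfull or has at most $k$ vertices.

**Step 1: grouping the columns.** For any family of at most $k$ long sets, there is a partition of $V(G)$ into edges and single vertices, called *parts*, with the following property:

> For each member $I$, the set $Y(I)$ meets at most $k$ parts. If it contains two of the edges, it meets at most $k-1$ parts.

To see this, choose a maximal subfamily with pairwise intersections of size at most $\beta k$. The corresponding sets $Z(I)$ pairwise share at most $(\beta+2\varepsilon_0)k\le k/4$ vertices. Apply Lemma 11(c) to the overfull ones, and use the matching as the edges of the partition. Each of these sets $Z(I)$ then has the stated property. By Lemma 10(b), for every member $I'$ of the family, $Y(I')$ lies inside one of them.

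**Step 2: grouping the rows.** By Lemma 9 and symmetry, there is a set $I_0$ of at least $(1-\eta)k$ vertices whose rows have size at least $(1-\eta)k$. Vertices with long rows are pairwise nonadjacent, so $I_0$ is independent. Put $Z=Z(I_0)$.

Call a column *outlying* if it contains a vertex outside $Z$. If column $y$ is outlying, then $y\in Y(S_u)\setminus S_u$ for more than $\beta k$ vertices $u\in I_0$. Each of these sets has at most $\beta\gamma k/8$ elements, by Lemma 10(a). So there are at most $\gamma k/8$ outlying columns.

We partition $Z$ into exactly $k$ cliques, possibly empty, called *slots*. A slot is *good* if one of its vertices has a long row, and *bad* otherwise. With $j$ bad slots, we aim for
$$\text{the total size of the rows in bad slots}\ \le\ (1-\gamma/2)kj.\tag{10}$$

- If $|Z|\le k$, use single vertices and empty slots.
- If $|Z|=k+i$ with $i\ge1$ and $\nu(Z)\ge2i$, use $2i$ disjoint edges, $i$ empty slots and single vertices.

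Both choices satisfy (10). By Lemma 11(a), the only remaining case has $|Z|=k+1$ and $\nu(Z)=1$. The edges of $G[Z]$ then form a triangle or a star.

- For a triangle, use the triangle, one empty slot and single vertices. Then (10) holds.
- For a star with center $q$ and two leaves $r,r'$ with $|S_r|\ge|S_{r'}|$, use $\{q,r\}$ and single vertices. If $\{q,r\}$ is bad, then so is $\{r'\}$, and (10) holds.
- For a single edge $rq$, use $\{r,q\}$ and single vertices. Here (10) can fail only if $\{r,q\}$ is the sole bad slot and $S_r\cup S_q$ is long.

Choose a vertex with a long row from each good slot. These vertices form an independent set $A$ of size $k-j$. Apply Step 1 to the rows $S_u$ with $u\in A$, adding $S_r\cup S_q$ to the family if (10) fails.

For a part $P$, let $I_P$ be the union of its columns. It is independent, and $|S|=\sum_P|I_P|$. Put $n_P=|A\cap N[I_P]|$. If $u\in A\cap N[I_P]$, then $P$ meets $Y(S_u)$. Hence
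$$\sum_Pn_P\le k(k-j).\tag{11}$$
The set $I'_P=I_P\cup(A\setminus N[I_P])$ is independent, so
$$|I_P|\le n_P+j.\tag{12}$$

**Step 3: inequality (10) must fail.** Suppose it holds. If $P$ has no outlying column, then $I_P\subseteq Z$, and $I_P$ has at most $n_P$ vertices in good slots. For the at most $\gamma k/8$ other parts, use (12). This gives
$$|S|\le k(k-j)+(1-\gamma/2)kj+\gamma kj/8\le k^2,$$
a contradiction.

**Step 4: the gadget.** We now know that $j=1$, that $Z=A\cup\{r,q\}$ spans only the edge $rq$, and that $X=S_r\cup S_q$ is long. In particular $rq$ is critical, and $I_0\subseteq A$.

Call a part $P$ *exceptional* if $|I_P|=n_P+1$ and $P$ misses $Y(X)$. Let $s$ be the number of exceptional parts. At most $k$ parts meet $Y(X)$, so
$$|S|\le\sum_Pn_P+k+s\le k^2+s.\tag{13}$$
Thus $s\ge1$.

Let $P$ be exceptional. Then $I'_P$ is a maximum independent set. Since $P$ misses $Y(X)$, neither $r$ nor $q$ lies in $I_P$, and no column of $P$ contains both a neighbor of $r$ and a neighbor of $q$. Hence $I'_P$ is disjoint from $N[r]\cap N[q]$, and $G$ has a gadget.

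It remains to rule out $s\ge2$. By maximality, both $r$ and $q$ have neighbors in $I'_P$, and these neighbors lie in $I_P$. So $P$ is an edge. One of its columns contains all these neighbors of $r$, and the other contains all those of $q$.

The set $I'_P$ has size $k$ and avoids $r$ and $q$, so it contains a vertex outside $Z$. Thus $P$ has an outlying column, and $s\le\gamma k/8$. That vertex has more than $\beta k$ neighbors in $A$, so Lemma 10(b) gives $|A\cap I'_P|\le\beta k$.

If $r$ had at most $\beta k$ neighbors in $I'_P$, then $Z$ and $I'_P\cup\{r\}$ would contradict Lemma 11(b). The same holds for $q$. So each column of $P$ contains more than $\beta k$ vertices of $I'_P\setminus A$. By Lemma 10(c), each column of $P$ contains a neighbor of all but at most $2\beta k$ vertices of $A$. Therefore $P\subseteq Y(S_u)$ for all but at most $4\beta k$ vertices $u\in A$.

If $s\ge2$, then $Y(S_u)$ contains two edges of the partition for at least $k-1-8\beta k\ge k/2$ vertices $u\in A$. By Step 1, this improves (11) by $k/2$. Then (13) gives
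$$|S|\le k^2-k/2+\gamma k/8<k^2,$$
a contradiction. Hence $s=1$ and $|S|=k^2+1$. ∎

## References

[1] N. Alon. The Shannon capacity of a union. *Combinatorica*, 18:301–310, 1998.

[2] N. Alon and E. Lubetzky. The Shannon capacity of a graph and the independence numbers of its powers. *IEEE Transactions on Information Theory*, 52:2172–2176, 2006.

[3] N. Alon and A. Orlitsky. Repeated communication and Ramsey graphs. *IEEE Transactions on Information Theory*, 41:1276–1289, 1995.

[4] B. Bollobás and P. Erdős. Cliques in random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 80:419–427, 1976.

[5] P. Buys, S. Polak, and J. Zuiddam. Lean-verified lower bounds for the Shannon capacity of odd cycles. arXiv:2607.29681, 2026.

[6] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[7] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

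[8] D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. arXiv:1304.1831, 2013.

[9] Y. Gao. A recursive construction improving the lower bound on the Shannon capacity of $C_7$. arXiv:2607.27869, 2026.

[10] N. Itty, C. D. Rosin, C. Carstensen, and D. Reichman. Improved lower bounds for the Shannon capacity of odd cycles. arXiv:2607.21517, 2026.

[11] F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. *Combinatorica*, 2:153–155, 1982.

[12] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[13] D. W. Matula. The largest clique size in a random graph. Technical report, Southern Methodist University, 1976.

[14] S. C. Polak and A. Schrijver. New lower bound on the Shannon capacity of $C_7$ from circular graphs. *Information Processing Letters*, 143:37–40, 2019.

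[15] C. Shannon. The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 2(3):8–19, 1956.

[16] R. Tandon. Strengthening recursive constructions for zero-error Shannon capacity. arXiv:2608.30273, 2026.
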